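\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\Large An Elementary Proof of Almost Global Quadrotor Tracking\\
with Thrust Direction Control on $\mathcal{S}^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leomanni, Dionigi, Ferrante, Valigi and Costante extended a nonvanishing
stabilizer of the double integrator to an almost global tracking controller
for quadrotors. Their proof combines a composite Lyapunov function with
LaSalle's invariance principle. This paper gives a more elementary proof,
made of a scalar energy balance and one use of Gr\"onwall's inequality.
No limit sets or invariant subsets have to be analyzed, and time-varying
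references are handled directly. The double integrator is assumed to have a
continuously differentiable stabilizer and a radially unbounded Lyapunov
function. If this function is not strict, we take the reference acceleration
to be bounded and the asymptotic stability of the double integrator to be
uniform in time. Two examples show that the theorem is false if either of
these two conventions is dropped.
\end{abstract}

\section{Introduction}
A quadrotor can accelerate only along one body-fixed axis. Position control
is therefore commonly organized in two layers: a stabilizer for the double
integrator requests a thrust vector, and an attitude controller turns the
vehicle toward it. The second task is naturally posed on the sphere
$\mathcal{S}^2$ \cite{hua,pucci,kooijman}. The main theoretical question is
whether the two layers remain stable when they are connected.

One group of works treats the connection as a cascade
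\cite{roza,naldi,invernizzi,lopez}. The attitude error decays on its own,
and the position loop must tolerate it, which is ensured by saturation,
input-to-state stability properties or linear feedback. A second group
cancels the coupling in a composite Lyapunov function
\cite{hua,pereira,leomanni,mirtaba}. In \cite{pereira}, this is done for
bounded stabilizers of the double integrator. In \cite{mirtaba}, it is done
for a velocity field, with a strict Lyapunov function.

We are concerned with the main theorem of Leomanni et al.\
\cite[Theorem~1]{leomanni}. It allows a general stabilizer and a non-strict
Lyapunov function, and it covers every initial thrust direction except the
one opposite to the request. Its proof differentiates the composite function
by means of three vector identities. It then establishes forward invariance
and a class $\mathcal{K}_\infty$ bound, applies LaSalle's principle, and
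locates the largest invariant set on which the derivative vanishes. Since the
closed loop depends on time through the reference, the use of LaSalle's
principle needs further justification unless the reference acceleration is
constant or periodic.

In this paper, we prove the theorem without any invariance principle. The
energy balance shows that the mismatch between the actual and the requested
thrust is square integrable. Hence, on any late time window of fixed length,
the position error stays close to a solution of the stabilized double
integrator, and that solution is small at the end of the window. This gives
convergence at once. No bound on the reference jerk, the heading rate or the
attitude gain is needed. The time dependence must be uniform in the sense of
Assumption~\ref{A1}(iii) below, unless the Lyapunov function is strict. This
condition is not written in \cite{leomanni}. It holds automatically for
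constant or periodic reference accelerations, and we show that the statement
fails without it.

The controller, the Lyapunov function and its dissipation identity are due to
\cite{leomanni}; we rederive the identity in scalar form. Comparing perturbed
and nominal solutions over finite windows is a classical device, and closely
related results on vanishing inputs appear in \cite{strauss,sontag,ryan}.
Our contribution is to observe that this comparison replaces the whole
invariance analysis. No result from these works is used in the proof.

Section~\ref{sec:2} states the problem and the hypotheses, and
Section~\ref{sec:3} contains the proof. Section~\ref{sec:4}, on which the
proof does not depend, gives the two counterexamples. Section~\ref{sec:5}
concludes.

\emph{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $[a]_\times$
for the matrix of the map $b\mapsto a\times b$, and $\zeta=[0\;0\;1]^T$. The
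subscripts $X,Y,Z$ denote components of a vector in $\mathbb{R}^3$.

\section{Problem Formulation}\label{sec:2}
Let $p\in\mathbb{R}^3$ be the position of the vehicle, and let
$R\in\mathcal{SO}(3)$ map inertial coordinates to body coordinates. The model
is
\begin{equation}\label{model}
\ddot p=R^T\zeta f-\zeta g,\qquad \dot R=-[\omega]_\times R,
\end{equation}
where $g=9.8$ m/s$^2$. The inputs are the thrust acceleration $f$ and the
angular velocity $\omega$.

\begin{problem}\label{pb1}
Given a smooth bounded reference $p_r(t)$, $t\ge0$, certify by a Lyapunov
function that the feedback of \cite{leomanni} makes $p$ track $p_r$ from
almost every initial attitude.
\end{problem}

Set $d=\ddot p_r+\zeta g$. The design starts from a feedback $u_\xi$ for the
\emph{reduced system}, with state $\xi=(\xi_1,\xi_2)\in\mathbb{R}^6$:
\begin{equation}\label{red}
\dot\xi=F(t,\xi):=\big(\xi_2,\;u_\xi(\xi,d(t))-d(t)\big).
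\end{equation}

\begin{assumption}\label{A1}
There are continuously differentiable functions $u_\xi(\xi,d)$ and
$V_\xi(\xi)$ with the following properties.
\begin{enumerate}
\item[(i)] $\|u_\xi(\xi,d(t))\|\ge\epsilon>0$ for all $\xi$ and $t$, and the
origin of \eqref{red} is globally asymptotically stable.
\item[(ii)] $V_\xi$ is positive definite and radially unbounded, and
$\dot V_\xi^*:=\frac{\partial V_\xi}{\partial\xi}F\le0$.
\item[(iii)] $d$ is bounded, and the convergence in (i) is uniform: for each
compact set $K$ and each $\delta>0$ there is $T>0$ such that
$\xi(\tau)\in K$ implies $\|\xi(\tau+T)\|\le\delta$, for every $\tau\ge0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Items (i) and (ii) are the hypothesis of \cite{leomanni}, with the regularity
and radial unboundedness used there written out. Item (iii) follows from them
if $d$ is constant or periodic, or if $d$ is bounded and \eqref{red} is time
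invariant. Indeed, every solution enters each of the open, forward invariant
sets $\{V_\xi<r\}$, $r>0$. The entry time is bounded because
$(\tau,\xi(\tau))$ may then be restricted to a compact set. For a strict
Lyapunov function, (iii) is not needed; see Remark~\ref{rem:strict}.
\end{remark}

\section{Main Result}\label{sec:3}
We first recall the closed loop of \cite{leomanni}, written as a perturbation
of \eqref{red}. We then prove its stability.

\subsection{Tracking Error Dynamics}
Let $x_1=p-p_r$, $x_2=\dot p-\dot p_r$ and $z=(x_1,x_2)$. The requested
thrust, the thrust input, and the requested direction in body coordinates are
\begin{equation}\label{vdef}
v=u_\xi(z,d),\qquad f=\|v\|,\qquad x_3=Rv/\|v\|.
\end{equation}
With $\omega_v=v\times\dot v/\|v\|^2$, one has (see the Appendix)
\begin{align}
\dot z&=F(t,z)+(0,\nu),\qquad \nu:=fR^T(\zeta-x_3),\label{zdyn}\\
\dot x_3&=x_3\times(\omega-R\omega_v).\label{x3dyn}
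\end{align}
Thus the attitude affects the position only through the thrust mismatch
$\nu$. As in \cite{leomanni}, the state is $(x,R)$, with $x=(z,x_3)$ and
$x_3\in\mathcal{S}^2$.

\subsection{Control Law and Stability}
Write $s=\zeta^Tx_3$ and $q=x_3-s\zeta$. The attitude feedback of
\cite{leomanni} is
\begin{equation}\label{claw}
(I-\zeta\zeta^T)\big(\omega-R\omega_v\big)=\zeta\times(\kappa_1x_3+\beta),
\end{equation}
where $\lambda=fR\,(\partial V_\xi(z)/\partial x_2)^T$ and
\begin{equation}\label{beta}
\beta=k_2(1+s)\Big[(\zeta^T\lambda)x_3
-\frac{c(1+s)\lambda+(q^T\lambda)x_3}{1-s+c}\Big].
\end{equation}
Here $k_1,k_2,c$ are positive constants. The gain $\kappa_1\ge k_1$ and the
heading rate $\zeta^T\omega$ may be any continuous functions of time and of
the state in
\[
\mathcal{D}=\{(x,R):\ x_3\in\mathcal{S}^2\setminus\{-\zeta\},\
R\in\mathcal{SO}(3)\}.
\]

\begin{theorem}\label{th1}
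Under Assumption~\ref{A1}, the set
$\mathcal{A}=\{(x,R):z=0,\ x_3=\zeta\}$ is asymptotically stable for the
closed loop \eqref{model}, \eqref{zdyn}--\eqref{beta}, and its region of
attraction contains $\mathcal{D}$. A Lyapunov function on $\mathcal{D}$ is
\begin{equation}\label{V}
V=V_\xi(z)+W,\qquad W=\frac{1-s}{2k_2(1+s)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Energy balance.} Since $\zeta\times x_3$ is orthogonal to $\zeta$,
equations \eqref{x3dyn} and \eqref{claw} give
\[
\dot s=(\zeta\times x_3)^T\big(\zeta\times(\kappa_1x_3+\beta)\big)
=q^T(\kappa_1x_3+\beta).
\]
Because $q^Tx_3=(1+s)(1-s)$, the constant $c$ cancels:
\begin{equation}\label{cancel}
\begin{split}
\frac{q^T\beta}{k_2(1+s)^2}
&=(1-s)\zeta^T\lambda-\frac{c+(1-s)}{1-s+c}\,q^T\lambda\\
&=\lambda^T(\zeta-x_3)=\frac{\partial V_\xi}{\partial x_2}\,\nu .
\end{split}
\end{equation}
Hence $\dot W=-\dot s/(k_2(1+s)^2)=-2\kappa_1W-(\partial V_\xi/\partial
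x_2)\nu$. Adding the derivative of $V_\xi$ along \eqref{zdyn} yields
\begin{equation}\label{dV}
\dot V=\dot V_\xi^*-2\kappa_1W\le-2k_1W .
\end{equation}
The sets $\{V\le r\}$ are compact neighborhoods of $\mathcal{A}$ in
$\mathcal{D}$, and they shrink to $\mathcal{A}$ as $r\downarrow0$. By
\eqref{dV}, no solution leaves them. So $\mathcal{A}$ is stable, and a
solution starting in $\mathcal{D}$ at time $t_0$ exists for all $t\ge t_0$,
with $\int_{t_0}^\infty W\,dt\le V(t_0)/(2k_1)$.

\emph{Convergence.} Let $K=\{V_\xi\le V(t_0)\}$. Since $d$ is bounded, $F$
has a Lipschitz constant $L$ on $K$ that is independent of $t$, and
$\|\nu\|^2=2f^2(1-s)\le CW$ for some constant $C$. Given $\delta>0$, take $T$
from (iii). For $\tau\ge t_0$, let $\xi$ solve \eqref{red} with
$\xi(\tau)=z(\tau)$. Both $\xi$ and $z$ remain in $K$, so the Gr\"onwall and
Cauchy--Schwarz inequalities give
\begin{equation}\label{window}
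\begin{split}
\|z(\tau+T)\|&\le\|\xi(\tau+T)\|+e^{LT}\!\int_\tau^{\tau+T}\!\|\nu\|\,dt\\
&\le\delta+e^{LT}\Big(CT\int_\tau^{\tau+T}W\,dt\Big)^{1/2}.
\end{split}
\end{equation}
The last integral tends to zero as $\tau\to\infty$, and $\delta$ is
arbitrary. Therefore $z\to0$. As $V$ is monotone, $W=V-V_\xi(z)$ then has a
limit, which is zero because $W$ is integrable. Thus $x_3\to\zeta$.
\end{proof}

\begin{remark}\label{rem:strict}
Suppose that $\dot V_\xi^*\le-\gamma(\xi)$, with $\gamma$ continuous and
positive definite. Then Theorem~\ref{th1} holds without (iii). The energy
balance does not use (iii), and it gives $\dot V\le-\gamma(z)-2k_1W$. The
right-hand side is bounded away from zero on each compact set
$\{r\le V\le V(t_0)\}$ with $r>0$, so $V\to0$.
\end{remark}

Inequality \eqref{window} also shows that the convergence is uniform.

\begin{corollary}
Let Assumption~\ref{A1} hold, and let $r,\eta>0$. There is $T^*$, independent
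of $t_0$, such that $V(t_0)\le r$ implies $V(t)\le\eta$ for all
$t\ge t_0+T^*$.
\end{corollary}

\begin{proof}
Use $K=\{V_\xi\le r\}$, so that $L$, $C$ and $T$ depend only on $r$ and
$\delta$. Among the first $N$ consecutive intervals of length $T+1$ after
$t_0$, there is one, $[t_1,t_1+T+1]$, on which the integral of $W$ is at most
$\rho=r/(2k_1N)$. Pick $\tau\in[t_1,t_1+1]$ with $W(\tau+T)\le\rho$. By
\eqref{window}, $\|z(\tau+T)\|\le\delta+e^{LT}\sqrt{CT\rho}$. Choosing
$\delta$ small and then $N$ large gives $V(\tau+T)\le\eta$. Since $V$ is
nonincreasing, $T^*=N(T+1)$ works.
\end{proof}

The proof uses $\beta$ only through \eqref{cancel}. This identity is also
satisfied by the limit of \eqref{beta} as $c\to\infty$, namely
\[
\beta=k_2(1+s)\big[(\zeta^T\lambda)x_3-(1+s)\lambda\big].
\]
So Theorem~\ref{th1} holds for this polynomial correction, which has no
parameter $c$. For it, $\zeta\times\beta$ is the component of
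$k_2(1+s)\,\lambda\times(\zeta+x_3)$ orthogonal to $\zeta$. A term of this
form, with a different scalar weight, is used in \cite{mirtaba}.

\section{Counterexamples}\label{sec:4}
We show that neither half of (iii) can be deleted. In both examples, $p_r$ is
smooth and bounded, (i) and (ii) hold, $\kappa_1=1$ and $\zeta^T\omega=0$.
Yet some solution in $\mathcal{D}$ does not approach $\mathcal{A}$.

Along that solution the gradient of $V_\xi$ will vanish, so that $\beta=0$.
With $n=R^T\zeta$ and $m=v/\|v\|$, it is then enough (see the Appendix) to
exhibit a solution of
\begin{equation}\label{nm}
\begin{split}
\ddot x_1&=\|v\|\,n-d,\\
\dot n&=(m\times\dot m)\times n+m-(m^Tn)\,n
\end{split}
\end{equation}
with $m^Tn>-1$. We use two ingredients.

First, for $k>0$, the classical system $\ddot y=-k\tanh(y+\dot y)$ has the
Lyapunov function $U=\dot y^2/2+k\log\cosh(y+\dot y)$, with
$\dot U=-k^2\tanh^2(y+\dot y)$. It is time invariant, and $\dot U\equiv0$
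forces $y\equiv0$, so it is globally asymptotically stable.

Second, a positive definite, radially unbounded function $V_0$ can be
\emph{flattened} on a compact set $Q$ with $0\notin Q$. This means replacing
it by $\chi\circ V_0$, where $\chi$ is smooth, nondecreasing, unbounded, zero
only at zero, and constant near $[\min_QV_0,\max_QV_0]$. The new function has
zero gradient on $Q$. It satisfies (ii) whenever $\dot V_0\le0$ outside $Q$.

\subsection{Unbounded Reference Acceleration}
Let $u_\xi=d+\phi(\xi)$, where $\phi=-2g\tanh(\xi_1+\xi_2)$ componentwise.
System \eqref{red} is time invariant, so its convergence is uniform. Let
$V_0$ be the sum of the three functions $U$. Taking $t=3$ as the origin of
time, put $f=g\cosh t$ and
\[
m=\begin{bmatrix}\cos(\cosh t)\\ \sin(\cosh t)\\0\end{bmatrix},\qquad
n=m\tanh t+\frac{\zeta}{\cosh t}.
\]
Since $m\times\dot m=\zeta\sinh t$, these vectors satisfy the second equation
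in \eqref{nm}. Moreover, $f(n-m)=g\zeta-ge^{-t}m$. Let $x_1$ be a solution of
\[
\ddot x_1=\phi(z)+g\zeta-ge^{-t}m
\]
with constant altitude, $\tanh x_{1,Z}=1/2$. On each horizontal axis,
$\dot U\le\mathrm{const}\cdot(1+U)e^{-t}$. So $z$ remains in a compact set
$Q$ with $0\notin Q$. Obtain $V_\xi$ by flattening $V_0$ on $Q$.

Now let $p$ be a primitive of $g[\sin(\cosh t)\;\;{-\cos(\cosh t)}\;\;0]^T$,
and set $p_r=p-x_1$. The function $p$ is bounded, by the substitution
$r=\cosh t$ and Dirichlet's test. Hence $p_r$ is bounded. From
$\ddot p=fn-g\zeta$ we get
\[
d=fn-\ddot x_1=fm-\phi(z).
\]
Thus $v=fm$, and \eqref{nm} holds. Finally,
$\|u_\xi(\xi,d(t))\|\ge g\cosh3-4\sqrt3\,g>g$ for all $\xi$. All of
Assumption~\ref{A1} holds except the bound on $d$, and the altitude error is
a nonzero constant.

\subsection{Nonuniform Convergence}
This example uses alternating contraction and expansion, an idea of Perron
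\cite{perron}. Let $p_{r,Z}=\mu(t)\sin t$, where $\mu$ rests alternately at
$0$ and at $1$. The transitions are smooth and slow enough that
$|\ddot p_{r,Z}|\le2$. Define
\[
a=4(d_Z-g)^2-1,\qquad A(t)=\int_0^ta\,dt',
\]
so that $|a|\le15$. While $\mu=0$, we have $a=-1$, and $e^{-A(t)-t}$ is
constant. While $\mu=1$, the mean of $a$ over a period is $1$. Choosing the
successive rests long enough therefore gives
\begin{equation}\label{perron}
\int_0^\infty e^{-A(t)-t}\,dt=\infty,\qquad\limsup_{t\to\infty}A(t)\ge0.
\end{equation}
Take $p_{r,Y}=0$, and let $p_{r,X}$ be the solution of
$\ddot p_{r,X}=d_X:=e^{-t}d_Z$ that tends to zero. Then $p_r$ and $d$ are
bounded, and $d_X\ge e^{-t}$.

On the $Y$ and $Z$ axes, let $u_\xi-d$ be $-\tanh(\xi_1+\xi_2)$, so that
$\|u_\xi\|\ge g-3$. On the $X$ axis, set $\sigma=\xi_{1,X}+\xi_{2,X}$ and let
$u_\xi-d$ be $-\xi_{2,X}+h$, where
\[
h=\sigma\big[a(\sigma-1)-34(\sigma-1)^2-2d_X\big].
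\]
Then $\dot\xi_{1,X}=\sigma-\xi_{1,X}$ and $\dot\sigma=h$. Outside
$J=(1/2,3/2)$ we have $\sigma\dot\sigma\le-\sigma^2$. So $\sigma$ either
tends to zero or eventually stays in $J$. In the latter case, $y=1-1/\sigma$
is bounded and satisfies $\dot y\le ay-e^{-t}$. The first part of
\eqref{perron} gives $e^{-A}y\to-\infty$, which contradicts the second part.
Hence every solution of \eqref{red} tends to zero.

The derivative of $\xi_{1,X}^2+\sigma^2$ is nonpositive if $\sigma\notin J$.
Since $h$ is bounded for $\sigma\in J$, it is also nonpositive if
$|\xi_{1,X}|\ge M$, for some $M\ge1$. Flatten this function on
$\{\sigma\in\bar J,\ |\xi_{1,X}|\le M\}$, and add the functions $U$ of the
other two axes. The result is a function $V_\xi$ satisfying (ii). This gives
stability of the origin, so (i) holds as well.

Consider the constant error $x_1=[1\;0\;0]^T$, $x_2=0$. There the gradient of
$V_\xi$ vanishes, and $v=[-d_X\;\,0\;\,d_Z]^T$. Take $n=d/\|d\|$. As
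$\|v\|=\|d\|$, the first equation in \eqref{nm} holds. The vectors $n$ and $m$
lie in the $XZ$ plane, at angles $\alpha$ and $-\alpha$ from $\zeta$, with
$\tan\alpha=e^{-t}$. The second equation in \eqref{nm} reduces to
$2\dot\alpha=-\sin2\alpha$, which also holds. Thus all of
Assumption~\ref{A1} is satisfied except the uniformity of convergence, and the
position error is a nonzero constant.

\section{Conclusion}\label{sec:5}
Under Assumption~\ref{A1}, the almost global tracking theorem of
\cite{leomanni} follows from the energy balance \eqref{dV} and the window
estimate \eqref{window}. The argument applies directly to time-varying
references and also yields uniform convergence. The condition on the time
dependence is unnecessary for strict Lyapunov functions, and it cannot be
omitted in general.

\appendix
\subsection{Derivation of the kinematic equations}
By \eqref{model} and \eqref{vdef}, $\dot x_2=fR^T\zeta-d$ and $v=fR^Tx_3$,
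which gives \eqref{zdyn}. The unit vector $m=v/\|v\|$ satisfies
$\omega_v=m\times\dot m$ and $\dot m=\omega_v\times m$. Differentiating
$x_3=Rm$ gives $\dot x_3=-\omega\times x_3+(R\omega_v)\times x_3$, which is
\eqref{x3dyn}.

For $n=R^T\zeta$, one has $\dot n=R^T(\omega\times\zeta)$. If $\beta=0$ and
$\kappa_1=1$, then \eqref{claw} turns this into
$\dot n=(\omega_v+n\times m)\times n$, which is the second equation in
\eqref{nm}. Conversely, take a solution of \eqref{nm}. Integrate
$\dot R=-[\omega]_\times R$ with
$\omega=(I-\zeta\zeta^T)R\omega_v+\zeta\times Rm$, from an initial attitude
with $R^T\zeta=n$. The vectors $R^T\zeta$ and $n$ solve the same differential
equation, so they agree at all times. If the gradient of $V_\xi$ vanishes
along $z$, then $(z,Rm,R)$ is a solution of the closed loop.

\end{document}
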